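# How Many Actions Can Learning Automata with Artificial Barriers Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial barriers allow the Linear Reward-Inaction ($L_{R-I}$) scheme to learn mixed Nash equilibria. The existing theory covers two actions per player, and the extension to more actions has been regarded as routine. We show that the number of actions matters. With small barriers, the scheme converges from every initial state in every constant-sum game with at most 16 actions per player. In a larger constant-sum game, obtained by adding strictly dominated actions to a $2\times2$ game, the automata stay away from the unique equilibrium in the long run. This happens wherever they start and however small the barrier is, even though the rest point of their mean dynamics is locally stable. If payments depending only on the opponent's action are allowed, one dominated action is enough. Finally, we give a barrier that moves with the player's own action probabilities. The resulting scheme is still of reward-inaction type, needs no additional memory, and solves constant-sum games of every size.

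## I. Introduction

A Learning Automaton (LA) keeps a probability vector over its actions, samples one action, and revises the vector from the feedback it receives. In a game, it observes neither the payoff matrices nor the opponent.

**LA Applied to Game Theory:** The classical $L_{R-I}$ scheme can learn pure equilibria [3], but it is absorbed at the corners of the simplex. Its mean motion is the replicator equation [4], which circles around the mixed equilibrium of Matching Pennies. Lakshmivarahan and Narendra [5] reached mixed equilibria by also making a small update after a penalty, and Papavassilopoulos [6] extended their approach.

**LA with Artificial Barriers:** Yazidi, Silvestre and Oommen [2] used non-absorbing barriers in zero-sum games. Hassan, Oommen and Yazidi [1] built such barriers into $L_{R-I}$, so that a reward moves the strategy toward a point slightly inside the simplex. They analyzed $2\times2$ games by linearization and Norman's theorem [7], and described the extension to more actions as straightforward.

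**Barriers and Mutation:** A barrier acts like mutation in a population. The strongest related result concerns mutation at a constant rate [8]. Abe, Sakamoto and Iwasaki [9] proved that the replicator equation then converges globally in every zero-sum game. Bauer *et al.* [10] gave a corresponding stochastic rule, which updates after penalties as well as rewards.

A reward-inaction barrier instead acts at a rate proportional to the current payoff, as in the selection-mutation equation [11], and the theorem of [9] does not cover it. It is known that mutation can produce cycles in non-zero-sum games [12], and that dominated strategies can displace rest points [13]. We know of no earlier example in which arbitrarily weak uniform mutation sustains oscillations in a two-player constant-sum game.

**Objective and Contribution of this paper:** We ask whether the barrier scheme still learns a competitive game when the players have more actions, even useless ones. The answer has three parts.

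1. It does so globally in $2\times2$ games with a unique mixed equilibrium, and in constant-sum games up to size $16\times16$ (Theorems 1 and 2).
2. It fails in a strategically zero-sum $3\times2$ game, and in a large constant-sum game (Theorems 3 and 4). Both statements concern the stochastic scheme itself.
3. A barrier proportional to $\prod_i p_i^{-1/4}$ solves every constant-sum game (Theorem 5). Thus the global convergence of [9] can be obtained without reacting to penalties.

Section II gives the game model. Section III analyzes fixed barriers, Section IV presents the two counterexamples, and Section V treats moving barriers. A standard approximation lemma is recalled in the Appendix.

## II. The Game Model

Players $A$ and $B$ have $m\ge2$ and $n\ge2$ actions and mixed strategies $P=(p_i)$ and $Q=(q_j)$. Let $X=(P,Q)$. The joint action $(i,j)$ produces feedback $(\beta_A,\beta_B)\in[0,1]^2$, whose law depends only on $(i,j)$ and whose means are $r_{ij},c_{ij}\in(0,1)$. This includes both $P$-type (binary) and $S$-type (continuous) environments. Write

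$$u_i=(RQ)_i,\quad v_j=(C^\top P)_j,\quad U=P^\top RQ,\quad V=P^\top CQ.$$

We distinguish three classes of games.

- A game is *constant-sum* if $r_{ij}+c_{ij}=1$.
- It is *strategically zero-sum* if $r_{ij}=\gamma_AG_{ij}+r'_j$ and $c_{ij}=-\gamma_BG_{ij}+c'_i$ for some matrix $G$, some $\gamma_A,\gamma_B>0$, and some payments $r'_j,c'_i$.
- A $2\times2$ game is in *Case 1* of [1] if, after relabeling the actions,
$$u_1-u_2=a(q_1-q_{\rm opt}),\qquad v_1-v_2=-a'(p_1-p_{\rm opt}),\tag{1}$$
with $a,a'>0$ and $p_{\rm opt},q_{\rm opt}\in(0,1)$. Such a game is strategically zero-sum and has one equilibrium.

Our schemes have a barrier parameter $\varepsilon$ and a learning parameter $\theta$. A scheme **solves** a game if, for every neighborhood $\mathcal N$ of the set of Nash equilibria and every sufficiently small $\varepsilon$,

$$\Pr[X(t)\in\mathcal N]\to1\quad\text{as }\theta\to0\text{ and }t\theta\to\infty,$$

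uniformly in $X(0)$. It **avoids equilibrium** if there is one such neighborhood $\mathcal N$ for which, for every sufficiently small $\varepsilon$,

$$\lim_{\theta\to0}\ \limsup_{t\to\infty}\ \sup_{X(0)}\Pr[X(t)\in\mathcal N]=0 .$$

Both definitions concern the strategies in use, rather than their averages.

## III. The $L_{R-I}$ with Fixed Artificial Barriers

### A. The Scheme and Its Mean Dynamics

We apply the rule of [1] with $p_{min}=\varepsilon$ and $p_{max}=1-(m-1)\varepsilon$. After playing action $i$, player $A$ sets

$$\begin{aligned}p_i&\leftarrow p_i+\theta\beta_A(p_{max}-p_i),\\ p_l&\leftarrow p_l+\theta\beta_A(p_{min}-p_l)\qquad(l\ne i).\end{aligned}\tag{2}$$

Player $B$ does the same with $n$ in place of $m$. The state space consists of the strategies whose entries are all at least $\varepsilon$. We have $E[\Delta X\mid X]=\theta W(X)$, where $\dot X=W(X)$ is the ordinary differential equation (ODE)

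$$\begin{aligned}\dot p_i&=\lambda_A\big[p_i(u_i-U)+b_AU(1-mp_i)\big],\\ \dot q_j&=\lambda_B\big[q_j(v_j-V)+b_BV(1-nq_j)\big].\end{aligned}\tag{3}$$

Here $\lambda_A=1-m\varepsilon$, $\lambda_B=1-n\varepsilon$, $b_A=\varepsilon/\lambda_A$ and $b_B=\varepsilon/\lambda_B$.

The state space is compact, convex and forward invariant, so a rest point $X^*$ exists. Stars will denote values at $X^*$. By (3),

$$u_i^*=U^*-b_A^*U^*(1/p_i^*-m),\qquad v_j^*=V^*-b_B^*V^*(1/q_j^*-n).\tag{4}$$

In particular, $u_i^*\le U^*+mb_A^*$ and $v_j^*\le V^*+nb_B^*$. Rest points therefore approach the Nash set as the barriers vanish. By the Appendix, a game is solved once $X^*$ is shown to be globally asymptotically stable for small $\varepsilon$.

### B. Convergence with Few Actions

We first make the local result of [1] global.

**Theorem 1.** *Scheme (2) solves every Case 1 game.*

*Proof.* At $\varepsilon=0$, the Jacobian of $W$ at the equilibrium has positive determinant, by (1). All rest points approach the equilibrium, so the implicit function theorem shows that for small $\varepsilon$ there is only one, again with positive determinant.

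In the coordinates $(p_1,q_1)$,

$$\operatorname{div}\frac{W}{p_1p_2q_1q_2}=-\frac{\varepsilon}{q_1q_2}\Big(\frac{u_1}{p_2^2}+\frac{u_2}{p_1^2}\Big)-\frac{\varepsilon}{p_1p_2}\Big(\frac{v_1}{q_2^2}+\frac{v_2}{q_1^2}\Big)<0 .$$

Hence the Jacobian at the rest point has negative trace, and the rest point is asymptotically stable. Dulac's criterion excludes closed orbits, and the Poincaré–Bendixson theorem gives global convergence. ∎

For constant-sum games we use the Kullback–Leibler function of [9]. Put $x_i=p_i/p_i^*$, $y_j=q_j/q_j^*$, $\sigma_x=\sum_i(x_i-1)$, $\sigma_y=\sum_j(y_j-1)$, and

$$L=-\lambda_A^{-1}\sum_ip_i^*\ln x_i-\lambda_B^{-1}\sum_jq_j^*\ln y_j .$$

The next lemma adapts the computation in [9]. With Section V in mind, it allows $b_A$ and $b_B$ to depend on the state.

**Lemma 1.** *In a constant-sum game,*

$$P^\top RQ^*=U^*-b_A^*U^*\sigma_x,\qquad P^{*\top}RQ=U^*+b_B^*V^*\sigma_y .\tag{5}$$

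*Along (3) we have $-\dot L=b_A^*E_A+b_B^*E_B$, where*

$$E_A=U^*\sigma_x+\frac{b_A}{b_A^*}U\sum_i\Big(\frac1{x_i}-1\Big),\qquad E_B=V^*\sigma_y+\frac{b_B}{b_B^*}V\sum_j\Big(\frac1{y_j}-1\Big).$$

*Proof.* Averaging (4) against $P$ and $Q$ gives (5). Since $U+V=1$, differentiation gives

$$-\dot L=P^{*\top}RQ-P^\top RQ^*+b_AU\sum_i(1/x_i-1)+b_BV\sum_j(1/y_j-1).$$

Now substitute (5). ∎

For a fixed barrier, action $i$ contributes $U^*(x_i-1)+U(1/x_i-1)$ to $E_A$. This is negative when $x_i$ lies strictly between $1$ and $U/U^*$, a possibility that does not arise under constant mutation. We show that the two extreme actions of each player outweigh fourteen others.

**Theorem 2.** *Consider a constant-sum game and a sufficiently small $\varepsilon$. Every rest point of (3) is locally asymptotically stable. If $m,n\le16$, there is a single, globally asymptotically stable rest point, and scheme (2) solves the game.*

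*Proof.* **Step 1: Local stability.** We have

$$E_A=U^*\sum_i\frac{(x_i-1)^2}{x_i}+(U-U^*)\sum_i\Big(\frac1{x_i}-1\Big),\tag{6}$$

and similarly for $E_B$. By (5),

$$U-U^*=(P-P^*)^\top R(Q-Q^*)-b_AU^*\sigma_x+b_BV^*\sigma_y .$$

All payoffs are bounded away from zero, and $b_A/b_B\to1$. Thus, for small $\varepsilon$, the squares in (6) and in its counterpart for $E_B$ dominate. This gives $\dot L<0$ on a punctured neighborhood of $(x,y)=(\mathbf 1,\mathbf 1)$ that does not depend on $\varepsilon$.

**Step 2: Passage to the limit.** Let $m,n\le16$. Suppose that, along a sequence $\varepsilon\to0$, there are states $X\ne X^*$ with $\dot L\ge0$. Each action contributes at least $-2$ to $E_A$ or $E_B$, and its contribution tends to infinity if its ratio $x_i$ or $y_j$ tends to $0$ or $\infty$.

We may therefore pass to a limit in which $x$ and $y$ are finite and positive, $(x,y)\ne(\mathbf 1,\mathbf 1)$, $X^*$ is a Nash equilibrium, and

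$$E_A+E_B\le0 .\tag{7}$$

By (6), $\delta=U-U^*$ is nonzero. Exchanging the players if necessary, assume $\delta>0$. Put $s=\delta/U^*$ and $s'=\delta/V^*<1$.

Because $X^*$ is an equilibrium, the distributions $\pi_{ij}=p_i^*r_{ij}q_j^*/U^*$ and $\pi'_{ij}=p_i^*c_{ij}q_j^*/V^*$ both have marginals $P^*$ and $Q^*$. Under either one, $x$ and $y$ have mean $1$. Their covariance is $s$ under $\pi$ and $-s'$ under $\pi'$.

Write $x_{\min}=1-\alpha$, $x_{\max}=1+\bar\alpha$, $y_{\min}=1-\gamma$ and $y_{\max}=1+\bar\gamma$. Take the expectation of $(x-x_{\min})(y-y_{\min})$ under $\pi'$, and of $(x-x_{\min})(y_{\max}-y)$ and $(x_{\max}-x)(y-y_{\min})$ under $\pi$. These products are nonnegative, so

$$\alpha\gamma\ge s',\qquad\alpha\bar\gamma\ge s,\qquad\bar\alpha\gamma\ge s.\tag{8}$$

In particular, all four numbers are positive, $s'<\alpha<1$, and $\bar\alpha\ge s$.

**Step 3: Counting the contributions.** We have

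$$\frac{E_A+E_B}{\delta}=\sum_i\frac{(x_i-1)(x_i-1-s)}{s\,x_i}+\sum_j\frac{(y_j-1)(y_j-1+s')}{s'y_j}.\tag{9}$$

Let $s''=s'/(1-s')$ and $\Gamma(z)=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}$. Minimizing over $x_i$ or $y_j$ shows that each term of the first sum is at least $-\Gamma(s)$, and each term of the second is at least $-\Gamma(s'')$.

The term of $x_{\max}$ is nonnegative, and that of $x_{\min}$ equals

$$\frac{\alpha}{1-\alpha}+\frac{\alpha^2}{s(1-\alpha)}=s''+\frac{\alpha-s'}{(1-\alpha)(1-s')}+\frac{\alpha^2}{s(1-\alpha)}.$$

By (8) and monotonicity, the terms of $y_{\min}$ and $y_{\max}$ satisfy

$$\frac{\gamma(\gamma-s')}{s'(1-\gamma)}\ge\frac{s'(1-\alpha)}{\alpha(\alpha-s')}\ge\frac{s'(1-\alpha)}{\alpha-s'},$$

$$\frac{\bar\gamma}{1+\bar\gamma}\Big(1+\frac{\bar\gamma}{s'}\Big)\ge\frac{s}{\alpha+s}\Big(1+\frac s{\alpha^2}\Big)=s+\frac{s(1-\alpha)}{\alpha^2}\Big(\alpha+\frac s{\alpha+s}\Big).$$

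Also $\alpha+s/(\alpha+s)\ge\min(1,s)$, as one sees by separating the cases $\alpha+s\ge1$ and $\alpha+s<1$. Two applications of the arithmetic-geometric mean inequality show that the four extreme terms total at least $F(s)+F(s'')$, where $F(z)=z+2\sqrt{\min(1,z)}$.

It remains to check that $F>14\,\Gamma$. Put $w=\sqrt{1+z}$. For $0<z\le1$,

$$F/\Gamma=(1+2/\sqrt z)(1+w)^2\ge(1+2/\sqrt z)(4+z)\ge15 .$$

For $z\ge1$,

$$(w+1)(F-14\Gamma)=w^3+w^2-13w+15=\big(w-\tfrac95\big)^2\big(w+\tfrac{23}5\big)+\tfrac{40w+12}{125}>0 .$$

Each sum in (9) has at most 14 other terms, so (9) is positive. This contradicts (7). Hence $L$ is a strict Lyapunov function on the whole state space for small $\varepsilon$. ∎

### C. The Effect of Dominated Actions

Take a Case 1 game, called the *core*, and give player $A$ another $k$ identical rows, strictly dominated by both core rows. We use the index $0$ for any added row. Put

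$$Z=1-p_1-p_2,\quad p=\frac{p_1}{1-Z},\quad q=q_1,\quad S=p-p_{\rm opt},\quad T=q-q_{\rm opt}.$$

Let $\bar U(p,q)$ and $\bar V(p,q)$ be the expected payoffs in the core. Set $g=\bar U-u_0$, which has a lower bound $g_0>0$, and set $d=c_{02}-c_{01}$. Then (3) gives

$$\begin{aligned}\dot p&=\lambda_Aa\,p(1-p)T+\varepsilon U(1-2p)/(1-Z),\\ \dot q&=-\lambda_Bq(1-q)\big[(1-Z)a'S+Zd\big]+\varepsilon V(1-2q),\\ \dot Z&=-\lambda_AZ(1-Z)g+\varepsilon U\big[k(1-Z)-2Z\big].\end{aligned}\tag{10}$$

The added rows keep a probability of order $\varepsilon$. Their effect on player $B$ is therefore of the same order as the damping supplied by the barriers. We compare the two by the method of averaging [14].

Let $\mathrm{kl}(z,z')=z\ln\frac z{z'}+(1-z)\ln\frac{1-z}{1-z'}$, let $\kappa=a/a'$, and define

$$H=\mathrm{kl}(p_{\rm opt},p)+\kappa\,\mathrm{kl}(q_{\rm opt},q).$$

When $\varepsilon=Z=0$, each curve $H=h>0$ is a periodic orbit of (10). Let $\mathcal D$ denote differentiation along this flow, and $\langle\cdot\rangle$ the time average on $H=h$. Set

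$$f=aST-\kappa dT,\qquad D=\frac{\bar US(2p-1)}{p(1-p)}+\kappa\frac{\bar VT(2q-1)}{q(1-q)}.$$

On each orbit, the equation $\mathcal D\chi=g\chi-f$ has the unique periodic solution

$$\chi=\int_0^\infty e^{-\int_0^t g}\,f\,dt,\tag{11}$$

where the integrals follow the orbit forward. The *mean gain* is

$$M(h)=k\langle\bar U\chi\rangle-\langle D\rangle .$$

For any smooth $\phi$, both $S\phi(q)$ and $T\phi(p)$ are derivatives along the flow. Consequently,

$$\langle S\phi(q)\rangle=\langle T\rangle=0,\qquad\langle g\chi\rangle=\langle f\rangle=0 .\tag{12}$$

**Lemma 2.** *Fix $h_1>0$. There is a constant $C_0$, depending only on $H$, $h_1$ and a positive lower bound for the core payoffs, with the following property. If, for some $\mu>0$,*

$$M(h)\ge-\mu\sqrt h\ \text{ on }(0,h_1],\qquad M(h)\ge C_0\mu\ \text{ on }[h_1/2,h_1],$$

*then scheme (2) avoids equilibrium, with $\mathcal N=\{H<h_1/2\}$.*

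*Proof.* Following the approach of Freidlin and Wentzell [15], we compare the cost of leaving $\mathcal N$ with the cost of returning. The constants $c_1,c_2,C_1,C_2$ below depend only on the data allowed for $C_0$. Other constants may also depend on the game and on $\mu$. We take $\varepsilon$ small first, and then $\theta$.

**Step 1: A corrected energy.** On $\{H\le h_1\}$, (10) gives

$$\dot H=Zf-\varepsilon(kaST+D)+O((\varepsilon+Z)^2),\qquad\dot Z=k\varepsilon\bar U-gZ+O((\varepsilon+Z)^2).$$

By (12), the equation $\mathcal D\psi=M(H)-k\bar U\chi+D+kaST$ has a periodic solution on each orbit. Choose the solution that vanishes on a fixed ray from the equilibrium.

The Hessian of $H$ is positive definite, so we can use $\sqrt H$ and the polar angle as coordinates. The angular velocity is smooth and nonzero up to $\sqrt H=0$. Thus $\chi$ and $\psi$ solve linear ODEs in the angle, depend smoothly on $\sqrt H$, and vanish at $\sqrt H=0$. They are therefore $O(\sqrt H)$, with bounded gradients in $(p,q)$ on $0<H\le h_1$.

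Put $\tilde H=H+Z\chi+\varepsilon\psi$. When $Z=O(\varepsilon)$ and $0<H\le h_1$, we obtain

$$\tilde H=H+O(\varepsilon\sqrt H),\qquad\frac{d\tilde H}{dt}=\varepsilon M(H)+O(\varepsilon^2).\tag{13}$$

With $K=4k/g_0$, (10) also gives

$$\dot Z\le-\tfrac14g_0Z(1-Z)\qquad\text{for }Z\ge K\varepsilon .\tag{14}$$

**Step 2: Leaving.** Let

$$\omega=\big(\beta_A(1_{i=1}-p),\ \beta_B(1_{j=1}-q)\big),$$

and let $\Sigma(p,q)$ be its covariance matrix at $Z=0$. The conditional means of $\omega$ given the four core joint actions lie in four different open quadrants, so they are not collinear. By compactness, $\Sigma\succeq c_1I$ on $\{H\le h_1\}$. Also $|\nabla H|\ge c_2\sqrt H$ there.

For a small vector $\nu$, tilt the law of one round by the density $1+\nu\cdot(\omega-E\omega)$. The relative entropy of this tilt is at most $\operatorname{Var}(\nu\cdot\omega)\le2|\nu|^2$. When $Z=O(\varepsilon)$, the tilt adds $\Sigma\nu+O(\varepsilon|\nu|)$ to $(\dot p,\dot q)$ and $O(\varepsilon|\nu|)$ to $\dot Z$.

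We steer the tilted ODE from an arbitrary state to $\{H\ge h_1,\ Z\le K\varepsilon\}$. First use $\nu=0$ until $Z\le K\varepsilon$. By (14) and $1-Z\ge2\varepsilon$, this takes a time bounded in terms of $\varepsilon$. All later controls are $O(\varepsilon)$, so $Z\le K\varepsilon$ persists.

The main control is

$$\nu=\frac{2\mu\varepsilon}{c_1c_2}\,\frac{\nabla H}{|\nabla H|}.\tag{15}$$

By (13), it gives $d\tilde H/dt\ge\mu\varepsilon\sqrt H-O(\varepsilon^2)$. Choose a constant $\ell$ so large that, for $\sqrt H\ge\ell\varepsilon$,

$$|\tilde H-H|\le H/2,\qquad d\tilde H/dt\ge\tfrac12\mu\varepsilon\sqrt H .$$

If $\sqrt H<2\ell\varepsilon$ at the end of the first phase, a preliminary push is needed. The untilted velocity of $(p,q)$ is $O(\varepsilon)$ in that region. A constant control $(\ell'\varepsilon,0)$, with $\ell'$ large, therefore increases $p$ fast enough to reach $\sqrt H=2\ell\varepsilon$ within unit time.

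Now apply (15). Since $\tilde H$ starts at or above $2\ell^2\varepsilon^2$ and increases, the path never reaches $\sqrt H=\ell\varepsilon$. Moreover, $d\sqrt{\tilde H}/dt\ge\mu\varepsilon/5$, so the path reaches $H=h_1$ within time $7\sqrt{h_1}/(\mu\varepsilon)$. The whole path has duration at most some $\tau=\tau(\varepsilon)$, and

$$\int|\nu|^2dt\le C_1\mu\varepsilon .$$

Regard $\nu$ as a function of time along this path, and tilt round $t$ by its average over $[\theta t,\theta(t+1)]$. By the Appendix, with probability at least $1/2$ the tilted chain hits

$$\mathcal B=\{H\ge0.9h_1,\ Z\le2K\varepsilon\}$$

within $\tau/\theta$ rounds. The total relative entropy is $I\le2C_1\mu\varepsilon/\theta$. For any event, the original and tilted probabilities satisfy $\ln\Pr\ge-(I+\ln2)/\Pr'$. Hence, from every state, the original chain hits $\mathcal B$ within $\tau/\theta$ rounds with probability at least

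$$\tfrac14e^{-4C_1\mu\varepsilon/\theta}.\tag{16}$$

**Step 3: Returning.** Let $N=\lceil e^{5C_1\mu\varepsilon/\theta}\rceil$, and start the chain in $\mathcal B$.

For $2K\varepsilon\le Z\le1/2$, the variable $\Delta Z/\theta$ is bounded by $1$ in absolute value. Its mean is at most $-g_0Z/8$ and its second moment is at most $2Z$. Thus $e^{g_0Z/(16\theta)}$ is a supermartingale in this range. By optional stopping, there is a constant $K'$ such that an excursion above $2K\varepsilon$, beginning at a given round, reaches $K'\varepsilon$ with probability $O(e^{-6C_1\mu\varepsilon/\theta})$.

Next consider the region $h_1/2\le H\le h_1$, $Z\le K'\varepsilon$. There $\zeta=\Delta\tilde H/\theta$ is bounded. It equals $\nabla H\cdot\omega+O(\varepsilon+\theta)$ unless an added row is played, which has probability $O(\varepsilon)$. Together with (13), this gives

$$E\zeta\ge C_0\mu\varepsilon-O(\varepsilon^2+\theta),\qquad E\zeta^2\le C_2:=1+2\max_{H\le h_1}|\nabla H|^2 .$$

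For $s=C_0\mu\varepsilon/C_2$, Taylor's formula yields

$$Ee^{-s\zeta}\le1-\tfrac12C_2s^2+O(\varepsilon^3+\theta)<1 .$$

So $e^{-s\tilde H/\theta}$ is a supermartingale in this region. A passage from $H\ge0.9h_1$ to $\mathcal N$ lowers $\tilde H$ by more than $h_1/4$. Take $C_0=24C_1C_2/h_1$. Then such a passage through the region, beginning at a given round, has probability at most $e^{-sh_1/(4\theta)}=e^{-6C_1\mu\varepsilon/\theta}$.

Summing both bounds over the starting rounds, the chain enters $\mathcal N$ within $N$ rounds with probability $O(e^{-C_1\mu\varepsilon/\theta})$.

**Step 4: Conclusion.** Let $t\ge N$. By (16) and the Markov property, the chain visits $\mathcal B$ during $[t-N,t]$ with probability tending to $1$ as $\theta\to0$. By Step 3, applied at the first such visit, it is outside $\mathcal N$ at time $t$ with probability tending to $1$. Both estimates are uniform in $t$ and $X(0)$. ∎

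## IV. Two Games in Which Fixed Barriers Fail

### A. One Dominated Action

Consider the payoff matrices

$$R=\begin{pmatrix}0.901&0.099\\0.899&0.101\\0.886&0.094\end{pmatrix},\qquad C=\begin{pmatrix}0.05&0.15\\0.15&0.05\\0.80&0.40\end{pmatrix}.\tag{17}$$

Let $G$ have rows $(1,-1)$, $(-1,1)$ and $(-14,-6)$. Then $R$ is $G/1000$ with $(0.9,0.1)$ added to each row, and $c_{ij}=0.1-G_{ij}/20$. Strategically, this is Matching Pennies with one useless action.

**Theorem 3.** *In the strategically zero-sum game (17), scheme (2) avoids equilibrium.*

*Proof.* Here $k=1$, $p_{\rm opt}=q_{\rm opt}=1/2$, $a=0.004$, $a'=0.2$, $\kappa=1/50$ and $d=-0.4$. On the orbit $H=h$, up to errors $O(h)$,

$$\bar U=0.5+0.8T,\qquad\bar V=0.1,\qquad g=0.01+0.008T,\qquad f=0.008T .$$

As $h\to0$, the motion becomes harmonic with squared frequency $aa'/16=5\cdot10^{-5}$. Since $H\sim2S^2+2\kappa T^2$, we have $\langle S^2\rangle\sim h/4$ and $\langle T^2\rangle\sim25h/2$. By (11),

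$$\langle T\chi\rangle\sim\frac{0.008\cdot0.01}{0.01^2+5\cdot10^{-5}}\langle T^2\rangle\sim\frac{20}3h .$$

By (12), $\langle\bar U\chi\rangle=\langle(\bar U-50g)\chi\rangle\sim0.4\langle T\chi\rangle\sim8h/3$. On the other hand, $\langle D\rangle\sim4\langle S^2\rangle+0.8\kappa\langle T^2\rangle\sim6h/5$.

Thus $M(h)\sim22h/15$, and $M>0$ on some interval $(0,h_1]$. Lemma 2 applies with $\mu$ small. ∎

The mechanism is a feedback loop. When column 1 is played more often, player $A$ is rewarded more often, and the barrier feeds row 3 faster. Row 3 in turn makes column 1 more attractive to player $B$. By Theorem 1, deleting this row restores convergence.

### B. A Constant-Sum Game

Theorem 2 rules out a local instability in constant-sum games, so the next example depends on nonlinear terms. Let $1/a$ be a large integer, and let

$$R=\begin{pmatrix}\frac12+\frac{9a}{20}&\frac12-\frac a{20}\\[2pt]\frac12-\frac{9a}{20}&\frac12+\frac a{20}\\[2pt]a^3+a^6&a^6\\\vdots&\vdots\\a^3+a^6&a^6\end{pmatrix},\qquad c_{ij}=1-r_{ij},\tag{18}$$

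with $k=a^{-6}$ dominated rows. The unique equilibrium has $p_{\rm opt}=1/2$ and $q_{\rm opt}=1/10$.

**Theorem 4.** *For every sufficiently small fixed $a$, scheme (2) avoids equilibrium in the constant-sum game (18), with*

$$\mathcal N=\big\{\mathrm{kl}(\tfrac12,p)+\mathrm{kl}(\tfrac1{10},q)<\tfrac18\big\}.$$

*Proof.* Take $h_1=1/4$. All error terms in this proof are uniform in small $a$ and in $h\le h_1$. We have $a'=a$ and

$$\bar U=\tfrac12+aST,\qquad u_0=a^3q+a^6,\qquad f=aST-a^3T .$$

Also $\mathcal D=a\mathcal D_1$, where $\mathcal D_1p=p(1-p)T$ and $\mathcal D_1q=-q(1-q)S$. The orbits and the averaging operation do not depend on $a$.

Substitution shows that

$$\chi_1=2aST+4a^2\big(\mathcal D_1(ST)-S^2T^2\big)$$

satisfies $\mathcal D\chi_1-g\chi_1+f=O(a^3\sqrt h)$. Since $g\ge1/4$, formula (11), applied to the difference, gives $\chi=\chi_1+O(a^3\sqrt h)$.

By (12), $\langle\bar U\chi\rangle=\langle u_0\chi\rangle$ and $\langle qST\rangle=0$. Integration by parts gives $\langle q\,\mathcal D_1(ST)\rangle=\langle S^2Tq(1-q)\rangle$. Since $D=O(\sqrt h)$ and $k=a^{-6}$, it follows that

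$$M(h)=\frac4aJ(h)+O(\sqrt h),\qquad J(h)=\langle S^2T\phi(q)\rangle,\tag{19}$$

where $\phi(q)=q(1-q-T)=q(1.1-2q)$.

We claim that $J>0$ on $(0,1/4]$. Let $z=\mathrm{kl}(1/10,q)$, so that $\mathcal D_1z=-ST$. Let $q_-(z)<1/10<q_+(z)$ be the two inverse branches. The orbit consists of four arcs, two on each branch, along which $z$ runs monotonically between $0$ and $h$. On all four, $|S|=\frac12\sqrt{1-e^{-2(h-z)}}$. Hence $J(h)$ is a positive multiple of

$$\int_0^h|S|\,\big[\phi(q_+)-\phi(q_-)\big]\,dz=\int_0^h|S|\,(q_+-q_-)(1.1-2q_+-2q_-)\,dz .$$

Because $\mathrm{kl}(0.1,0.45)>0.29$, we have $q_+<0.45$. Together with $q_-<0.1$, this proves the claim.

By (19), $M(h)\ge-\mu\sqrt h$ for some $\mu$ independent of $a$, while the minimum of $M$ on $[1/8,1/4]$ tends to infinity as $a\to0$. The constant $C_0$ of Lemma 2 is also independent of $a$, since $H$ is fixed and the core payoffs exceed $1/4$. The lemma therefore applies for small $a$. ∎

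## V. The $L_{R-I}$ with Moving Artificial Barriers

We now let the barrier rise as the player's own strategy approaches the boundary. Define

$$b_A(P)=\varepsilon\prod_ip_i^{-1/4},\qquad b_B(Q)=\varepsilon\prod_jq_j^{-1/4}.$$

After playing action $i$, player $A$ sets

$$P\leftarrow P+\theta\beta_A\big[e_i-P+b_A(P)(\mathbf 1-mP)\big],\tag{20}$$

where $e_i$ is the $i$th unit vector. Player $B$ does likewise. This is rule (2) with barrier $p_{min}=b_A/(1+mb_A)$ and step $\theta(1+mb_A)$. A penalty still changes nothing.

The state space is the compact convex set $\{b_A\le1,\ b_B\le1\}$. To check its invariance, differentiate $\sum_l\ln p_l$ in the direction of the bracket in (20). Where $b_A=1$, the result is

$$1/p_i-m+\sum_l1/p_l-m^2\ \ge\ m\varepsilon^{-4/m}-m-m^2,$$

which is positive for small $\varepsilon$. By compactness, every update stays in the state space when $\theta$ is small. The mean ODE is (3), with $\lambda_A=\lambda_B=1$ and the new $b_A,b_B$.

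The exponent $1/4$ comes from completing a square in the next lemma.

**Lemma 3.** *For $x\in(0,\infty)^m$, let*

$$\varphi(x)=\prod_ix_i^{-1/4}\sum_i(1-1/x_i),\qquad\rho(x)=\min\big(|x-\mathbf 1|,|x-\mathbf 1|^2\big).$$

*There is $c=c(m)>0$ such that $x_l\varphi(x)\le\sigma_x-c\rho(x)$ for every $l$.*

*Proof.* Let $\xi=x-\mathbf 1$. For $0\le t\le1$, put $x_i(t)=1+t\xi_i$, $\eta_i=\xi_i/x_i(t)$ and $\bar\eta=\sum_i\eta_i$. The function

$$\Psi(t)=x_l(t)\,\bar\eta\prod_ix_i(t)^{-1/4}$$

has $\Psi(0)=\sigma_x$ and $\Psi(1)=x_l\varphi(x)$. Its derivative is

$$\Psi'(t)=-x_l(t)\prod_ix_i(t)^{-1/4}\Big[\big(\eta_l-\tfrac12\bar\eta\big)^2+\sum_{i\ne l}\eta_i^2\Big].$$

The bracket is a positive definite quadratic form in $\eta$, so $\Psi'\le0$. For $t\le\min(1,1/(2|\xi|))$, all the $x_i(t)$ lie in $[1/2,3/2]$, and $-\Psi'$ is at least a constant times $|\xi|^2$. Integration proves the claim. ∎

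**Theorem 5.** *In every constant-sum game, and for every sufficiently small $\varepsilon$, the mean ODE of scheme (20) has a globally asymptotically stable rest point. The scheme solves every constant-sum game.*

*Proof.* A rest point exists as before. By (4) and $u_i^*\ge0$, we have $1/p_i^*\le m+1/b_A^*$, so

$$b_A^*\le\varepsilon\,(m+1/b_A^*)^{m/4}.$$

Thus $b_A^*\to0$ as $\varepsilon\to0$, and likewise $b_B^*\to0$. The rest points therefore approach the Nash set. It remains to prove that $\dot L<0$ for $X\ne X^*$.

In Lemma 1 we now have $E_A=U^*\sigma_x-U\varphi(x)$. Since $U=\sum_lp_l^*u_lx_l$, Lemma 3 gives

$$U\varphi(x)\le(P^{*\top}RQ)\,\big(\sigma_x-c\rho(x)\big).$$

By (5) and the positivity of the payoffs, there is $c'>0$, independent of $\varepsilon$, such that

$$E_A\ge c'\rho(x)-b_B^*V^*\sigma_x\sigma_y .$$

Adding the corresponding bound for $E_B$, with the weights of Lemma 1, yields

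$$-\dot L\ge c'b_A^*\rho(x)+c'b_B^*\rho(y)-b_A^*b_B^*\sigma_x\sigma_y .\tag{21}$$

If $\varphi(x)>0$, then every $x_i$ exceeds $1/m$. Hence $\varphi\le m^{1+m/4}$ everywhere. There is consequently a constant $\ell\ge\max(m,n)$, independent of $\varepsilon$, such that $\sigma_x>\ell$ implies $E_A>0$ and $\sigma_y>\ell$ implies $E_B>0$. Since $\sigma_x,\sigma_y>-\ell$, there are three cases.

*Both sums exceed $\ell$.* Then $E_A$ and $E_B$ are positive.

*Exactly one exceeds $\ell$,* say $\sigma_x$. Then $\sigma_x=O(\rho(x))$ and $|\sigma_y|\le\ell$. The last term of (21) is $O(b_B^*)\,b_A^*\rho(x)$, which the first term absorbs for small $\varepsilon$.

*Neither exceeds $\ell$.* Then $\sigma_x^2=O(\rho(x))$ and $\sigma_y^2=O(\rho(y))$. The last term of (21) is at most $\sqrt{b_A^*b_B^*}\,(b_A^*\sigma_x^2+b_B^*\sigma_y^2)$ in absolute value, and it is again absorbed.

So $L$ is a strict Lyapunov function, and the Appendix completes the proof. ∎

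## VI. Conclusion

A fixed barrier acts only when its owner is rewarded, so the opponent influences its strength. In constant-sum games with at most 16 actions per player, this influence cannot prevent convergence. With enough dominated actions it keeps the automata away from equilibrium, although the rest point remains locally stable. A barrier proportional to $\prod_ip_i^{-1/4}$ removes the failure in all constant-sum games.

Two questions remain open. The first is the smallest size at which fixed barriers fail in a constant-sum game. We do not claim that 16 is optimal, and game (18) is very large. The second is whether a single reward-inaction scheme, storing only its action probabilities, can solve all strategically zero-sum games.

## References

[1] I. Hassan, B. J. Oommen and A. Yazidi, "Adaptive learning with artificial barriers yielding Nash equilibria in general games," arXiv:2203.15780, 2022; *Knowledge Engineering Review*, 2023.

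[2] A. Yazidi, D. Silvestre and B. J. Oommen, "Solving two-person zero-sum stochastic games with incomplete information using learning automata with artificial barriers," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi:10.1109/TNNLS.2021.3099095.

[3] P. S. Sastry, V. V. Phansalkar and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, 1994.

[4] T. Börgers and R. Sarin, "Learning through reinforcement and replicator dynamics," *J. Econ. Theory*, vol. 77, 1997.

[5] S. Lakshmivarahan and K. S. Narendra, "Learning algorithms for two-person zero-sum stochastic games with incomplete information: A unified approach," *SIAM J. Control Optim.*, vol. 20, 1982.

[6] G. P. Papavassilopoulos, "Learning algorithms for repeated bimatrix Nash games with incomplete information," *J. Optim. Theory Appl.*, vol. 62, 1989.

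[7] M. F. Norman, *Markov Processes and Learning Models*. Academic Press, 1972.

[8] J. Bauer, M. Broom and E. Alonso, "The stabilization of equilibria in evolutionary game dynamics through mutation: Mutation limits in evolutionary games," *Proc. R. Soc. A*, vol. 475, 2019.

[9] K. Abe, M. Sakamoto and A. Iwasaki, "Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games," *Proc. UAI*, 2022, arXiv:2206.09254.

[10] J. Bauer, S. West, E. Alonso and M. Broom, "Mutation-bias learning in games," arXiv:2405.18190, 2024.

[11] J. Hofbauer, "The selection mutation equation," *J. Math. Biol.*, vol. 23, 1985.

[12] D. F. P. Toupo and S. H. Strogatz, "Nonlinear dynamics of the rock-paper-scissors game with mutations," arXiv:1502.03370, 2015.

[13] S. S. Izquierdo and L. R. Izquierdo, "Strictly dominated strategies in the replicator-mutator dynamics," *Games*, vol. 2, 2011.

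[14] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

## Appendix: The Small-Step Approximation

The following is a standard form of the approximation in [7].

**Lemma 4.** *Let $X(t)$ take values in a compact convex set, with $|\Delta X(t)|=O(\theta)$ and*

$$E[\Delta X(t)\mid\text{past}]=\int_{\theta t}^{\theta(t+1)}W(s,X(t))\,ds .$$

*Suppose that $W$ is bounded, measurable in $s$, and uniformly Lipschitz in $X$. Let $\bar X$ solve $d\bar X/ds=W(s,\bar X)$ in that set for $s\le\tau$, with $\bar X(0)=X(0)$. Then*

$$E\max_{t\le\tau/\theta}|X(t)-\bar X(\theta t)|^2=O(\theta),$$

*with a constant depending only on $\tau$ and the stated bounds.*

*Proof.* The centered increments sum to a martingale. By Doob's inequality, its maximum over $\tau/\theta$ rounds has second moment $O(\theta)$. Discretizing the ODE contributes a total error $O(\theta)$. The discrete Gronwall inequality gives the result. ∎

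Suppose now that the mean ODE has a globally asymptotically stable rest point $X^*$ on the compact state space. Then, given any neighborhood of $X^*$, there is a time $\tau$ after which all solutions lie in it. Applying Lemma 4 to the last $\lfloor\tau/\theta\rfloor$ rounds before time $t$ shows that $X(t)\to X^*$ in probability as $\theta\to0$ and $t\theta\to\infty$, uniformly in $X(0)$.
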